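# A Direct Proof of the BayesSum Convergence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** BayesSum is a Bayesian quadrature method for expectations on discrete domains. Kang, Briol, Karvonen and Chen proved that its error is at most a constant times the probability of the unobserved points. Their proof rests on the worst-case optimality theory of Bayesian quadrature. We obtain the same theorem, with the same constant, in a few lines from the definition of a reproducing kernel. The only tools are the Pythagorean theorem and the Cauchy–Schwarz inequality. The argument also covers singular Gram matrices and unbounded kernels, and gives a sharper asymptotic bound for each fixed integrand.

## 1 Introduction

Let $\mathbb P$ be a distribution with mass function $p$ on a finite or countable set $\mathcal X$. The problem is to approximate

$$
I=\mathbb E_{X\sim\mathbb P}[f(X)]=\sum_{x\in\mathcal X}f(x)p(x) \tag{1}
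$$

from the values of $f:\mathcal X\to\mathbb R$ at $N$ samples $x_1,\dots,x_N$. Normalization constants of models for counts and sequences are typical examples.

The *BayesSum* estimator $\hat I$ of Kang et al. (2026) is the posterior mean of $I$ under a Gaussian process (GP) prior with kernel $k$. Their main result, Theorem 1, applies when $k\le C^2$ and $f$ lies in the reproducing kernel Hilbert space (RKHS) $\mathcal H_k$. It bounds $|I-\hat I|$ by $C\|f\|_{\mathcal H_k}$ times the probability of the unobserved points.

In this paper, we derive that bound from one fact: *the difference between $f$ and its GP posterior mean vanishes at the samples*. The fact is used twice. It removes the observed terms from the error, and it shows that the difference has norm at most $\|f\|_{\mathcal H_k}$.

The proof has three by-products, none of which is needed for the theorem:

1. *Singular Gram matrices.* The bound holds with a pseudoinverse, even when samples repeat.
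2. *Posterior variance.* The variance bound obtained along the way by Kang et al. is recovered.
3. *Unbounded kernels and fixed integrands.* A moment condition can replace boundedness of $k$, and a factor tending to zero can replace $\|f\|_{\mathcal H_k}$.

## 2 Background and Related Work

We first describe the existing proof and the earlier arguments closest to ours. We then record the two properties of an RKHS that we use.

### 2.1 Existing arguments

**Worst-case optimality:** The only earlier proof of the theorem that we know is that of Kang et al. (2026), whose arXiv version we follow throughout. Written out in full, it has four steps.

1. Show that the kernel mean embedding $\mu_{\mathbb P}=\mathbb E[k(X,\cdot)]$ belongs to $\mathcal H_k$ and represents the expectation functional. This uses the Riesz theorem or the convergence of an $\mathcal H_k$-valued series.
2. Identify the worst-case error of a rule with arbitrary weights $w_i$ as $\|\mu_{\mathbb P}-\sum_i w_ik(\cdot,x_i)\|_{\mathcal H_k}$, and expand its square as a quadratic function of the weights.
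3. Show that the BayesSum weights minimize this function and that the minimum is the posterior variance.
4. Compare with the weights $w_i=p(x_i)$, reduce the result to a double sum over unobserved points, and bound that sum.

Kang et al. carry out the last step and cite Briol et al. (2019) for the theory in the first three. Mahsereci and Karvonen (2026, Chapter 2) give a recent account of that theory. Our proof uses none of the four steps.

**Kernel interpolation:** Our ingredients are classical. Bayesian quadrature integrates the GP posterior mean (O'Hagan, 1991), which is a kernel interpolant. The orthogonality of such an interpolant to its residual is a basic fact of optimal recovery (Golomb and Weinberger, 1959; Wendland, 2005, Chapter 10). We verify both facts within the proof.

**Power function bounds:** On continuous domains, the quadrature error is often bounded through the pointwise posterior standard deviation, or power function; see Kanagawa and Hennig (2019, Section 2.3). The closest precedent for our argument is Karvonen et al. (2021, Section 3), who bound the power function by a constant on a tail region and so control that region by its probability. We apply the same idea with all unobserved points as the tail. The rest of the domain then contributes nothing, and there is no need to introduce the power function.

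### 2.2 Reproducing kernels on discrete domains

Let $k:\mathcal X\times\mathcal X\to\mathbb R$ be symmetric and positive semi-definite. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathcal H_k$. By definition (Aronszajn, 1950), each $k(\cdot,x)$ belongs to $\mathcal H_k$, and $h(x)=\langle h,k(\cdot,x)\rangle$ for all $h\in\mathcal H_k$. In particular $\|k(\cdot,x)\|^2=k(x,x)$, so Cauchy–Schwarz gives

$$
|h(x)|\le\|h\|\sqrt{k(x,x)}. \tag{2}
$$

If $k$ is bounded, every $h\in\mathcal H_k$ is therefore bounded, and its expectation converges absolutely.

## 3 Methodology

### 3.1 BayesSum

Let $\mathbf K=[k(x_i,x_j)]_{i,j=1}^N$ and $\mu_{\mathbb P}(x)=\mathbb E[k(X,x)]$. For any function $h$, write $h(x_{1:N})=[h(x_1),\dots,h(x_N)]^\top$. The estimator is

$$
\hat I=\mu_{\mathbb P}(x_{1:N})^\top\mathbf K^{-1}f(x_{1:N}). \tag{BayesSum}
$$

This definition presupposes that $\mathbf K$ is invertible. Remark 1 removes that requirement.

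**Convergence guarantees:** We can now state and prove the theorem.

**Theorem 1** (Kang et al., 2026). *Let $x_1,x_2,\dots$ list the points of $\mathcal X$ without repetition, the first $N$ being the samples. If $k(x,y)\le C^2$ for all $x,y\in\mathcal X$ and $f\in\mathcal H_k$, then*

$$
|I-\hat I|\le C\|f\|\Big(1-\sum_{i=1}^Np(x_i)\Big).
$$

*The right-hand side tends to zero as $N\to\infty$, or vanishes at $N=|\mathcal X|$ if $\mathcal X$ is finite.*

*Proof.* Put

$$
a=\mathbf K^{-1}f(x_{1:N}),\qquad s=\sum_{j=1}^Na_jk(\cdot,x_j),\qquad r=f-s.
$$

Then $\hat I=\sum_j a_j\mu_{\mathbb P}(x_j)=\mathbb E[s(X)]$, and the equation $\mathbf Ka=f(x_{1:N})$ says that $r(x_1)=\dots=r(x_N)=0$. Hence $\langle r,s\rangle=\sum_ja_jr(x_j)=0$, so $\|r\|\le\|f\|$ by Pythagoras. By (2), $|r(x)|\le C\|f\|$ for every $x$. Therefore

$$
|I-\hat I|=\Big|\sum_{i>N}r(x_i)p(x_i)\Big|\le C\|f\|\sum_{i>N}p(x_i). \tag{3}
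$$

Both claims follow from $\sum_ip(x_i)=1$. $\qquad\blacksquare$

Only finite linear combinations were formed in $\mathcal H_k$, so even the completeness of this space was not used.

**Remark 1** (Singular Gram matrices). The proof needs only some solution $a$ of $\mathbf Ka=f(x_{1:N})$, and one always exists. Indeed, if $\mathbf Kv=0$, then $g=\sum_jv_jk(\cdot,x_j)$ has $\|g\|^2=v^\top\mathbf Kv=0$, and so $v^\top f(x_{1:N})=\langle f,g\rangle=0$. Thus $f(x_{1:N})$ is orthogonal to the null space of the symmetric matrix $\mathbf K$ and lies in its range. Theorem 1 therefore holds with the pseudoinverse $\mathbf K^+$ in place of $\mathbf K^{-1}$. Samples may then also repeat, provided the sums in (3) are taken over $\mathcal X\setminus\{x_1,\dots,x_N\}$.

**Remark 2** (Posterior variance). The posterior variance of $I$ is $\hat\sigma^2=\sum_{x,y}\tilde k(x,y)p(x)p(y)$, where

$$
\tilde k(x,y)=k(x,y)-k(x_{1:N},x)^\top\mathbf K^{-1}k(x_{1:N},y).
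$$

The function $\tilde k(\cdot,y)$ is the residual $r$ for the integrand $f=k(\cdot,y)$, whose norm is at most $C$. By the proof above, $|\tilde k(x,y)|\le C^2$, and $\tilde k(x,y)=0$ whenever $x$ is a sample. By symmetry it also vanishes whenever $y$ is a sample. Summing gives $\hat\sigma\le C\sum_{i>N}p(x_i)$, the intermediate bound in the proof of Kang et al.

### 3.2 Unbounded kernels and fixed integrands

The proof of Theorem 1 replaced $\sqrt{k(x,x)}$ by $C$ and $\|r\|$ by $\|f\|$. Omitting these two replacements gives a sharper statement.

**Corollary 2.** *In Theorem 1, replace the bound on $k$ by the condition $\mathbb E[\sqrt{k(X,X)}]<\infty$. Let $\varepsilon_N(f)\le\|f\|$ be the distance in $\mathcal H_k$ from $f$ to $V_N=\operatorname{span}\{k(\cdot,x_j):j\le N\}$. Then*

$$
|I-\hat I|\le\varepsilon_N(f)\sum_{i>N}p(x_i)\sqrt{k(x_i,x_i)},
$$

*and $\varepsilon_N(f)\to0$ as the samples exhaust $\mathcal X$.*

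*Proof.* By (2) and the moment condition, every function in $\mathcal H_k$ is integrable. The equality in (3) thus remains valid, and applying (2) to each term gives the claimed bound with $\|r\|$ in place of $\varepsilon_N(f)$.

Since $r$ vanishes at the samples, it is orthogonal to $V_N$. Hence $\|f-g\|^2=\|r\|^2+\|s-g\|^2$ for all $g\in V_N$, which shows that $\|r\|=\varepsilon_N(f)$.

Finally, a function orthogonal to every $V_N$ vanishes on all of $\mathcal X$. The increasing union of the $V_N$ is therefore dense in $\mathcal H_k$, and $\varepsilon_N(f)\to0$. $\qquad\blacksquare$

For a bounded kernel on an infinite domain, the error for each fixed $f\in\mathcal H_k$ is consequently $o\big(\sum_{i>N}p(x_i)\big)$. The corollary also applies to the kernel $k(x,y)=\min(x,y)$ under a Poisson distribution. Kang et al. use this pair in their experiments, but it falls outside Theorem 1 because the kernel is unbounded.

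## 4 Conclusions

The BayesSum error is the expectation of a function that is zero at the samples and at most $C\|f\|$ in absolute value elsewhere. This proves the convergence theorem without any theory of optimal quadrature. Appendix A shows that the bound can be attained, so improving it at a given $N$ requires more information about the kernel or the integrand.

## Supplementary Material

### A An Example Attaining the Bound in Theorem 1

Kang et al. compare their upper bound with a lower bound for Matérn kernels. If the kernel may depend on $N$, exact equality is possible for every distribution.

Fix $p$, a constant $C>0$, and $N<|\mathcal X|$. With $e_1,\dots,e_{N+1}$ the standard basis of $\mathbb R^{N+1}$, define

$$
k(x_i,x_j)=C^2\,e_{\min(i,N+1)}^\top e_{\min(j,N+1)}.
$$

This kernel is positive semi-definite and bounded by $C^2$, and $\mathbf K$ is $C^2$ times the identity. The integrand $f=k(\cdot,x_{N+1})$ has norm $C$, vanishes at the samples, and equals $C^2$ everywhere else. Thus $\hat I=0$ and

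$$
|I-\hat I|=C^2\sum_{i>N}p(x_i)=C\|f\|\Big(1-\sum_{i=1}^Np(x_i)\Big).
$$
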